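\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}

\title[Null control by one scalar input]{Null control of stochastic heat equations on a cube by one scalar input: minimal norm and minimal time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study norm and time optimal null control of the Dirichlet heat equation $dy=(\Delta y+b(x)u(t))dt+a(x)y\,dW$ on $(0,\pi)^d$, with one Brownian motion $W$ and one real adapted input $u$. If $d\ge2$ and $a$ is constant, initial states outside a hyperplane can never be brought to zero. We prove that space-dependent noise removes this obstruction in two cases. In the first, $a$ belongs to an explicit uniformly dense class of analytic functions, and $b$ is any profile that is nonzero and of one sign on some ball, such as an indicator function. In the second, $a$ is a generic analytic function of $\cos x_1,\dots,\cos x_d$, and $b$ is a suitable smooth profile supported in a prescribed open set. In both cases every initial state can be steered exactly to zero, almost surely and at any prescribed time, by an input with a finite moment of any given order $p<1$. For $d\ge2$ this fails at $p=1$. Under any bound $|u|\le N$, zero can be reached at a stopping time with an exponential tail, and the minimal expected time is unchanged if $u$ may take only the values $\pm N$.
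\end{abstract}

\maketitle

\section{Introduction}

Bringing a system to rest as quickly as possible with a bounded input is one of the oldest problems of control theory. In \cite{LaSalle}, LaSalle showed for linear ordinary differential equations that nothing is lost by using only the extreme values of the input. Infinite dimensional systems were taken up in \cite{Fattorini}. For the internally controlled heat equation, the bang-bang property was proved in \cite{Wang}, and the equivalence of time and norm optimal controls in \cite{WZ}. Both results rest on null controllability, and their controls are arbitrary functions of space and time. A device with a fixed shape $b(x)$ and an adjustable power $u(t)$ is much weaker. It can be sufficient in one space dimension \cite{FR}. In higher dimensions no finite number of such devices makes the heat equation null controllable, because the reciprocals of the eigenvalues are not summable; see \cite[Chapter IV]{AI}.

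For stochastic heat equations, null controllability with controls in both the drift and the diffusion was established in \cite{TZ}. In \cite{Lu,YZ}, one distributed drift control was shown to suffice when the noise coefficient does not depend on space. For that model, Liu, Yang and Zhong \cite{LYZ} studied norm and time optimal controls. They worked with square integrable controls and identified adaptedness as the obstacle to treating bounded ones. Their paper is our starting point. More recently, L\"u and Wang \cite{LW} proved null controllability on the torus with one distributed drift control and an analytic noise coefficient; see also \cite{HP,LiuWu}. Huang and Liu \cite{HL} showed that smoothness of the coefficient is not enough. Kalman-type conditions for square integrable controls appear in \cite{LWK} for ordinary stochastic systems and in \cite{Fadili} for backward parabolic systems. The null controllability results for parabolic equations in these works all use infinite dimensional control spaces.

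This paper shows that noise can make an infinite dimensional control space unnecessary. On a cube of any dimension, for the analytic noise coefficients and the profiles specified in Section 2, one real adapted input brings every solution exactly to zero. For example, let $G$ be any subset of the cube with positive measure and let $\sigma\ne0$. Every solution of
\begin{equation}\label{example}
dy=\big(\Delta y+\chi_G\,u(t)\big)dt+\sigma\sum_{j=1}^d\big(j\cos x_j+e^{\cos x_j}\big)\,y\,dW(t)
\end{equation}
can be brought to zero in finite expected time by switching $u$ between $1$ and $-1$. To our knowledge, this is the first null controllability result for a stochastic heat equation in dimension $d\ge2$ with finitely many scalar inputs. The mean square theory cannot detect it. If $u$ is integrable, then $\E y$ solves the deterministic equation with the input $\E u$, and that equation is not null controllable. One has to allow either a random terminal time or moments of order less than one.

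The proof has two main parts. First, if the input can cancel a state $f$, then it can approximately cancel $af$: add a large multiple of $f$, and remove it when $W$ hits a suitable level. This is a doubling strategy, as in Dudley's theorem \cite{Dudley}. Repeating it, in the spirit of the saturation method \cite{AS}, gives access to all words in $\Delta$ and $a$ applied to $b$. We show that words of length $m$ cost at most $e^{Cm^2}$. If such words resolved only frequencies of order $m$, this cost would exceed the gain $e^{-m^2t}$ from dissipation in short time. The second part shows that they resolve frequencies of order $m^2$. An iteration of Lebeau--Robbiano type \cite{LR} then gives exact null control.

We now fix some notation. Let $D=(0,\pi)^d$, $d\ge1$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and norm of $L^2(D)$. We write $\cos x=(\cos x_1,\dots,\cos x_d)$. Let $W$ be a one dimensional Brownian motion on $(\Omega,\cF,\bP)$, with augmented natural filtration $\{\cF_t\}$. A \emph{control} is a real progressively measurable process whose paths are almost surely essentially bounded on bounded intervals. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on the equation and on the exponent $p$.

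Section 2 states the problems and the results. Section 3 contains the stochastic estimates, including the cost of a word. Section 4 proves a spectral inequality for words. The main results are proved in Section 5.

\section{Problem formulation and main results}

We consider
\begin{equation}\label{model}
\left\{
\begin{array}{ll}
dy=\big(\Delta y+b(x)u(t)\big)dt+a(x)y\,dW(t)&\text{in } D\times(0,\infty),\\[1mm]
y=0&\text{on }\partial D\times(0,\infty),\\[1mm]
y(0)=y_0&\text{in } D,
\end{array}\right.
\end{equation}
where $y_0,b\in L^2(D)\setminus\{0\}$. Throughout, $a(x)=\tilde a(\cos x)$ with $\tilde a$ real analytic near $[-1,1]^d$. By the standard theory \cite{LZ} and localization, each control gives a unique adapted solution $y(\cdot;y_0,u)$ with continuous paths in $L^2(D)$.

For $p,T>0$, the norm optimal control problem $\mathbf{(NP)}^{T,p}_{y_0}$ is
\[
N_p(T,y_0):=\inf\Big\{\big(\E\|u\|_{L^\infty(0,T)}^p\big)^{1/p}:\ y(T;y_0,u)=0\ \text{a.s.}\Big\}.
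\]
Put $\tau(u):=\inf\{t\ge0:y(t;y_0,u)=0\}$. If the control is switched off at $\tau(u)$, the state stays at zero. For $N>0$, the time optimal control problem $\mathbf{(TP)}^N_{y_0}$ is
\[
T(N,y_0):=\inf\big\{\E\,\tau(u):\ |u(t,\omega)|\le N\ \text{a.e.}\big\}.
\]
As usual, $\inf\emptyset=\infty$.

\begin{definition}\label{def:nd}
Let $s_1=a$ and $s_{i+1}=\nabla a\cdot\nabla s_i$. The coefficient $a$ is nondegenerate if $\det(\partial s_i/\partial x_j)_{1\le i,j\le d}$ is not identically zero.
\end{definition}

For $a=\sum_j\cos x_j$ we have $s_i=\sum_jP_i(\cos x_j)$ with $P_i$ a polynomial of degree $i$. The Vandermonde formula shows that this $a$ is nondegenerate. The determinant is a polynomial in the derivatives of $a$. Hence the nondegenerate coefficients form an open dense subset of our class in the $C^{d+1}$ topology.

We treat two cases. The index $\iota$ records a logarithmic loss in the first.
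\begin{itemize}
\item[(A)] ($\iota=1$) The coefficient is $a(x)=P(\cos x)+\varepsilon\sum_{j=1}^de^{\cos x_j}$, where $\varepsilon\neq0$ and $P$ is a real polynomial that is not invariant under any nontrivial permutation of its variables. The profile $b\in L^2(D)$ has one sign on some open ball in $D$ and is not a.e.\ zero there.
\item[(B)] ($\iota=0$) The coefficient $a$ is nondegenerate, $G\subset D$ is any nonempty open set, and $b\in C_c^\infty(G)$ is the nonnegative profile defined in \eqref{profile} below.
\end{itemize}
The coefficients in (A) are dense in $C(\overline D)$ by the Stone--Weierstrass theorem. The profiles in (A) include all nonzero continuous functions and all nonzero nonnegative functions in $L^2(D)$. Equation \eqref{example} belongs to this case. In both cases the noise may be arbitrarily small.

Our main results are the following.

\begin{theorem}\label{th:norm}
Assume \textup{(A)} or \textup{(B)}, and let $0<p<1$. Then $\mathbf{(NP)}^{T,p}_{y_0}$ has a finite value for all $T>0$ and $y_0\in L^2(D)$. More precisely,
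\[
N_p(T,y_0)\le\exp\Big(\frac CT\log^{2\iota}\frac eT\Big)\|y_0\|,\qquad 0<T\le1 .
\]
\end{theorem}

\begin{theorem}\label{th:time}
Assume \textup{(A)} or \textup{(B)}. There is $C>0$ such that the following hold for all $N>0$ and $y_0\in L^2(D)\setminus\{0\}$.
\begin{itemize}
\item[(a)] Some control with values in $\{-N,N\}$ satisfies
\[
\bP(\tau(u)>t)\le C(1+\|y_0\|/N)^{1/4}e^{-t/C},\qquad t\ge0 .
\]
In particular $T(N,y_0)<\infty$.
\item[(b)] If $L:=\log(N/\|y_0\|)\ge C$, then $T(N,y_0)\le C L^{-1}\log^{2\iota}L$.
\item[(c)] The value $T(N,y_0)$ is unchanged if only controls with values in $\{-N,N\}$ are allowed.
\end{itemize}
\end{theorem}

The next statement shows that the restriction $p<1$ and the dependence of $a$ on $x$ are necessary when $d\ge2$. It also shows that the above rates are sharp in case (B), and sharp up to the logarithmic factors in case (A) when $b$ is localized.

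\begin{proposition}\label{prop:sharp}
Let $a$ and $b$ be as in \eqref{model}.
\begin{itemize}
\item[(a)] If $d\ge2$, there is a Dirichlet eigenfunction $\phi$ such that, whenever $\langle y_0,\phi\rangle\ne0$, we have $N_p(T,y_0)=\infty$ for all $p\ge1$ and $T>0$. If in addition $a$ is constant, then $\tau(u)=\infty$ a.s.\ for every control.
\item[(b)] If $y_0$ is not a.e.\ zero outside $\operatorname{supp}b$, there is $c>0$, depending on $y_0$, such that $N_p(T,y_0)\ge e^{c/T}$ for small $T$ and $T(N,y_0)\ge c/\log N$ for large $N$.
\end{itemize}
\end{proposition}

\begin{remark}
Theorem \ref{th:time}(c) is a bang-bang principle for the optimal value. We do not prove that the two infima are attained. The cube is used through reflection, which turns \eqref{model} into a periodic problem. The proof also depends on there being only one Brownian motion.
\end{remark}

\section{Auxiliary conclusions}

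Let $f_k$, $k\in\{1,2,\dots\}^d$, be the coefficients of $f$ in the orthonormal sine basis. For $r\in\R$, let $H_r$ be the Hilbert space with norm $\|f\|_r^2=\sum_ke^{2r|k|}f_k^2$. Thus $H_0=L^2(D)$, and $H_{-r}$ is dual to $H_r$. We identify states with their odd $2\pi$-periodic extensions. The coefficient $a$ is analytic, periodic and even in each variable. Fix $\rho>0$ such that its Fourier coefficients satisfy $\alpha_0:=\sum_le^{\rho|l|}|\hat a_l|<\infty$. Young's inequality gives $\|af\|_r\le\alpha_0\|f\|_r$ for $|r|\le\rho$.

The equation is therefore well posed in each such $H_r$. If $dR=(\Delta R+F_1)dt+(aR+F_2)dW$, then It\^o's formula and the Burkholder--Davis--Gundy inequality give the usual estimate
\begin{equation}\label{energy}
\E\sup_{t\le T}\|R(t)\|_r^q\le Ce^{CT}\,\E\Big[\|R(0)\|_r^q+\Big(\int_0^T\|F_1\|_rdt\Big)^q+\Big(\int_0^T\|F_2\|_r^2dt\Big)^{q/2}\Big]
\end{equation}
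for $q=1,2$. Write $S(t)f=y(t;f,0)$. The process $e^{-\alpha_0^2t}\|S(t)f\|_r^2$ is a supermartingale.

The first estimate below is a forward form of the analytic smoothing estimate of \cite{LW}.

\begin{lemma}\label{lem:smooth}
For $0<t\le1$ and $g\in H_{-\rho}$, we have $\E\|S(t)g\|^2\le Ce^{\rho^2/(2t)}\|g\|_{-\rho}^2$. For $t\ge1$ and $g\in L^2(D)$, we have $\E\|S(t)g\|\le Ce^{-t}\|g\|$.
\end{lemma}

\begin{proof}
By density, let $g\in L^2(D)$. Put $r(s)=-\rho(1-s/t)$ and apply It\^o's formula to each coefficient. Since $2\rho|k|/t-2|k|^2\le\rho^2/(2t^2)$,
\[
\frac d{ds}\E\|S(s)g\|_{r(s)}^2\le\Big(\frac{\rho^2}{2t^2}+\alpha_0^2\Big)\E\|S(s)g\|_{r(s)}^2 .
\]
This gives the first estimate.

The function $e^{-aW}Sg$ solves a parabolic equation path by path, so $S(t)$ preserves positivity. Also $\E S(t)|g|=e^{t\Delta}|g|$. Hence $\E\|S(t-1)g\|_{L^1(D)}\le Ce^{-t}\|g\|$. Since $L^1(D)$ embeds in $H_{-\rho}$, the first estimate on $(t-1,t)$ gives the second.
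\end{proof}

\begin{lemma}\label{lem:relay}
Let $T,\epsilon>0$. For every control with $|u|\le1$ there is a control $\tilde u$ with values in $\{-1,1\}$ such that $\E\sup_{t\le T}\|y(t;0,u-\tilde u)\|^2\le\epsilon^2$.
\end{lemma}

\begin{proof}
Let $h>0$ and $U(t)=\int_0^t(u-\tilde u)ds$. On $(kh,(k+1)h]$, set $\tilde u=1$ if $U(kh)\ge0$ and $\tilde u=-1$ otherwise. By induction $|U|\le2h$. Let $b'$ be a finite sine sum, and let $y'$ be the solution with zero initial state, profile $b'$ and control $u-\tilde u$. Then $R=y'-Ub'$ satisfies \eqref{energy} with $F_1=U\Delta b'$ and $F_2=Uab'$. So the expectation in the statement is at most $C(T)\|b-b'\|^2+C(T,b')h^2$. Choose $b'$ and then $h$. Neither depends on $u$.
\end{proof}

A \emph{word} $w$ is a finite, possibly empty, string of the letters $\Delta$ and $a$. It acts on odd periodic distributions by composition. Its \emph{weight} $|w|$ counts each $\Delta$ twice and each $a$ once. There are at most $2^j$ words of weight $j$. Using $\|\Delta f\|_{r-\epsilon}\le\epsilon^{-2}\|f\|_r$ with $\epsilon=\rho/|w|$, we get
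\begin{equation}\label{growth}
\|wb\|_{-\rho}\le\big(C(1+|w|)\big)^{|w|}\|b\| .
\end{equation}
Define iterated integrals by $I_\emptyset=1$, $I_{\Delta v}(t)=\int_0^tI_v\,ds$ and $I_{av}(t)=\int_0^tI_v\,dW$. We need the following form of the stochastic Taylor formula (see \cite{KP} for the classical one).

\begin{lemma}\label{lem:taylor}
Let $f=wb$ for a word $w$, let $l\ge0$ and $0<\theta\le1$, and let $\sigma\le\theta^2$ be a stopping time. Then $\E I_v(\sigma)^2\le\theta^{2|v|}$ for every word $v$, and
\[
S(\sigma)f=\sum_{|v|\le l}I_v(\sigma)\,vf+R,\qquad\big(\E\|R\|_{-\rho}^2\big)^{1/2}\le C2^l\theta^{l+1}\max_{|v|\le l+2}\|vf\|_{-\rho}.
\]
\end{lemma}

\begin{proof}
The bound on $I_v$ follows by induction from the Cauchy--Schwarz inequality and the It\^o isometry. The process $S(t)f-\sum_{|v|\le l}I_v(t)vf$ starts from zero and satisfies the equation in \eqref{energy} with
\[
F_1=\sum_{l-1\le|v|\le l}I_v\,\Delta vf,\qquad F_2=\sum_{|v|=l}I_v\,avf .
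\]
Apply \eqref{energy} with $q=2$ and $T=\theta^2$.
\end{proof}

The next proposition is the main stochastic estimate. It holds for every $b\in L^2(D)$. The log-concave weights in its proof are of the kind used in hypocoercivity \cite{Villani}.

\begin{proposition}\label{prop:word}
Let $0<p<1$. For every sufficiently large integer $M$ and every word with $|w|\le M/4$, there is a control $u$ such that
\[
\E\|y(M^{-2};wb,u)\|_{-\rho}^p\le e^{-pM^2},\qquad\E\|u\|_{L^\infty(0,M^{-2})}^p\le e^{CM^2}.
\]
\end{proposition}

\begin{proof}
Let $\kappa\ge2$ be a constant, to be fixed in Step 3, and put $\Lambda=e^{2\kappa M^2}$. By \eqref{growth}, $\|wb\|_{-\rho}\le e^{M^2}$ for $|w|\le M+2$ when $M$ is large.

\underline{Step 1.} For $f\in H_{-\rho}$ and $t\ge0$, define
\[
\Phi_t(f)=\inf_u\E\Big[\big(\Lambda^{-4}\|u\|_{L^\infty(0,t)}\big)^p+\big(\Lambda e^{-\alpha_0^2t/2}\|y(t;f,u)\|_{-\rho}\big)^p\Big].
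\]
Then $\Phi_t(\lambda f)=|\lambda|^p\Phi_t(f)$. By the supermartingale property, $\Phi_t$ is nonincreasing in $t$.

Suppose that $\sigma\le h$ is a stopping time and that $S(\sigma)(f+g)=\sum_iZ_if_i+R$. Here the sum is finite, $g$ and the $f_i$ are deterministic, and $R$ and the scalars $Z_i$ are $\cF_\sigma$-measurable. We claim that
\begin{equation}\label{super}
\Phi_{t+h}(f)\le\Phi_t(g)+\sum_i\E|Z_i|^p\,\Phi_t(f_i)+\Lambda^p\,\E\|R\|_{-\rho}^p .
\end{equation}
Write $f=-g+(f+g)$. Apply a nearly optimal control to $-g$ on $(0,t)$, and let $f+g$ evolve freely until $\sigma$. On $(\sigma,\sigma+t)$ apply the control $Z_iu_i$ to $Z_if_i$, where $u_i$ is nearly optimal for $f_i$ and is driven by $W(\sigma+\cdot)-W(\sigma)$. This Brownian motion is independent of $\cF_\sigma$. Afterwards let all pieces evolve freely until $t+h$. Adding the controls and using $(x+x')^p\le x^p+x'^p$ proves \eqref{super}.

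\underline{Step 2.} Put $\eta=2^{-p/2}$, $\mu_j(t)=\max_{|w|=j}\Phi_t(wb)$ and $\mu_{-1}=0$. We claim that, for $1\le j\le M$ and $0<\theta\le1$,
\begin{equation}\label{rec}
\begin{split}
\mu_j(t+\theta^2)\le{}&\eta\,\mu_j(t)+C_0\sum_{\substack{-2\le l\le M-j\\ l\ne0}}2^{|l|}\theta^{pl}\mu_{j+l}(t)\\
&+C_0\,2^{M+1-j}\big(\theta^{M+1-j}\Lambda e^{M^2}\big)^p,
\end{split}
\end{equation}
where $C_0$ is independent of $j,M,\theta,t$ and $\kappa$. Let $|w|=j$ and $f=wb$.

If $w=aw'$, take
\[
g=\alpha\theta^{-1}w'b,\qquad\sigma=\theta^2\wedge\inf\{s:1+\alpha\theta^{-1}W(s)=0\}.
\]
The variable $Z=1+\alpha\theta^{-1}W(\sigma)$ is nonnegative and has mean one. H\"older's inequality gives $\E Z^p\le\bP(\sigma=\theta^2)^{1-p}$. This probability does not depend on $\theta$ and tends to zero as $\alpha\to\infty$. Fix $\alpha=\alpha(p)$ such that $\E Z^p\le\eta$.

If $w=\Delta w'$, take $g=-\theta^{-2}w'b$ and $\sigma=\theta^2$.

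In both cases, use Lemma \ref{lem:taylor} to expand $S(\sigma)f$ and $S(\sigma)g$ in words of total weight at most $M$ applied to $b$. In the first case, the terms of total weight $j$ add up to $Z\,wb$. In the second case they add up to
\[
wb-\theta^{-2}\big(\theta^2\Delta w'b+I_{aa}(\theta^2)\,aaw'b\big)=-\theta^{-2}I_{aa}(\theta^2)\,aaw'b .
\]
The last coefficient has second moment $1/2$, so its $p$th absolute moment is at most $\eta$. For $l\ne0$ there are at most $C2^{|l|}$ terms of total weight $j+l$, and each coefficient has $L^2(\Omega)$ norm at most $C\theta^l$. The remainder has $L^2(\Omega;H_{-\rho})$ norm at most $C(2\theta)^{M+1-j}e^{M^2}$. Finally, $\Phi_t(g)$ is bounded by a term with $l=-1$ or $l=-2$. Thus \eqref{super} gives \eqref{rec}.

To bound $\mu_0$, take $u=-\Lambda^4$ on $(0,\Lambda^{-4})$ and apply \eqref{energy} to $y(t;b,u)-(1-\Lambda^4t)b$. This gives $\E\|y(\Lambda^{-4};b,u)\|_{-\rho}^2\le C\Lambda^{-4}$. Hence $\mu_0(t)\le2$ for $t\ge\Lambda^{-4}$ when $M$ is large.

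\underline{Step 3.} Fix $\kappa\ge2$ such that $C_0\sum_{l\ne0}2^{|l|}e^{-p\kappa l^2}\le(1-\eta)/2$. Set
\[
\omega_j=e^{\kappa j(4M-j)},\qquad\theta_j=e^{-\kappa(4M-2j)},\qquad Q(t)=\max_{0\le j\le M}\omega_j^{-p}\mu_j(t).
\]
Then
\[
\theta_j^l\,\omega_{j+l}=e^{-\kappa l^2}\omega_j,\qquad\Lambda e^{M^2}\le\omega_{M+1}.
\]
The number $h=e^{-4\kappa M}$ is at least $\Lambda^{-4}$, and at least $\theta_j^2$ for $j\le M$. So \eqref{rec} with $\theta=\theta_j$ and the bound on $\mu_0$ give
\[
Q(t+h)\le\tfrac12(1+\eta)Q(t)+2 .
\]
Since $Q(0)\le e^{3\kappa M^2}$, we obtain $Q(M^3h)\le C$. For large $M$ we have $M^3h\le M^{-2}$, and hence $Q(M^{-2})\le C$.

If $|w|\le M/4$, then $\omega_{|w|}\le e^{\kappa M^2}$. By the definition of $\Phi$, some control satisfies $\E\|y(M^{-2};wb,u)\|_{-\rho}^p\le Ce^{-p\kappa M^2}$ and $\E\|u\|_{L^\infty}^p\le Ce^{9p\kappa M^2}$. Since $\kappa\ge2$, this proves the proposition.
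\end{proof}

\section{A spectral inequality for words}

This section is deterministic. Its purpose is the following result.

\begin{proposition}\label{prop:spec}
Assume \textup{(A)} or \textup{(B)}. There is $K>0$ such that, for all large integers $m$ and all $\phi\in H_\rho$,
\begin{equation}\label{spec}
\|\phi\|\le e^{Km^2\log^\iota m}\max_{|w|\le Km}|\langle wb,\phi\rangle|+e^{-m^2}\|\phi\|_\rho .
\end{equation}
\end{proposition}

\subsection{Reduction to a local inequality}

Let $\cA(j,B)$ be the set of operators $\sum_{|w|\le j}c_ww$ with real coefficients and $\sum|c_w|\le B$. We have $\cA(j,B)\cA(j',B')\subset\cA(j+j',BB')$, so the union $\cA$ of these sets is an algebra.

Let $\cR$ be the smallest real algebra of functions that contains $1$ and $a$ and is closed under $(f,g)\mapsto\nabla f\cdot\nabla g$. We regard functions as multiplication operators. The identity $[[\Delta,f],g]=2\nabla f\cdot\nabla g$ shows that $\cR\subset\cA$.

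With $s_1,\dots,s_d$ from Definition \ref{def:nd}, put $g_{ij}=\nabla s_i\cdot\nabla s_j$ and $\delta=\det(g_{ij})=\det(\partial s/\partial x)^2$. Let $(g^*_{ij})$ be the adjugate of $(g_{ij})$. All these functions lie in $\cR$. The vector fields
\begin{equation}\label{V}
V_i=\sum_jg_{ij}^*\,\nabla s_j\cdot\nabla
\end{equation}
map $\cR$ into itself. Where $\delta\ne0$, the map $s=(s_1,\dots,s_d)$ is a local chart, and $V_i=\delta\,\partial/\partial s_i$.

We will prove the following statement in each of the two cases.
\begin{itemize}
\item[(L)] There is a set $E\subset D$ of positive measure such that, for all large $m$ and all $\phi$ with $\|\phi\|_\rho=1$, some $F\in\cA(Cm,e^{Cm^2\log^\iota m})$ satisfies
\[
\|\phi\|_{L^2(E)}^2\le\langle Fb,\phi\rangle+e^{-cm^2}.
\]
\end{itemize}

Let us check that (L) implies Proposition \ref{prop:spec}. If $\|\phi\|_\rho=1$, then $|\partial^\nu\phi|\le C|\nu|!\,(2/\rho)^{|\nu|}$ on $\R^d$ for all multi-indices $\nu$. For functions with these bounds, propagation of smallness from measurable sets (\cite{Vessella}, \cite[Theorem 4]{AEWZ}) gives
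\[
\|\phi\|\le C\|\phi\|_{L^2(E)}^\beta,
\]
where $C$ and $\beta\in(0,1)$ do not depend on $\phi$. If $\langle Fb,\phi\rangle\le e^{-cm^2}$, it follows that $\|\phi\|\le Ce^{-c\beta m^2/2}$. Otherwise $\|\phi\|\le1\le e^{cm^2}\langle Fb,\phi\rangle$. Replacing $m$ by a large fixed multiple of $m$ gives \eqref{spec}.

\subsection{The local inequality in case (A)}

Put $z_j=\cos x_j$ and $\xi_j=e^{z_j}$. These $2d$ functions are algebraically independent. We first show that they are quotients of elements of $\cR$.

\begin{lemma}\label{lem:field}
In case \textup{(A)} there is $\zeta\in\cR$ with $\zeta\ge0$ and $\zeta\not\equiv0$ such that $\zeta z_j,\zeta\xi_j\in\cR$ for all $j$.
\end{lemma}

\begin{proof}
\underline{Step 1.} For $f,g\in\R[z,\xi]$,
\begin{equation}\label{Gamma}
\nabla f\cdot\nabla g=\sum_j(1-z_j^2)\,\mathsf d_jf\,\mathsf d_jg,\qquad\mathsf d_j=\partial_{z_j}+\xi_j\partial_{\xi_j}.
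\end{equation}
Hence $\cR\subset\R[z,\xi]$. The part of $s_i$ of highest degree in $\xi$ is $\varepsilon^i\sum_jQ_i(z_j)\xi_j^i$, where $Q_1=1$ and $Q_{i+1}(t)=(1-t^2)(Q_i'+iQ_i)(t)$. All $Q_i$ are nonzero. So the monomial $\xi_1\xi_2^2\cdots\xi_d^d$ has a nonzero coefficient in $\det(\mathsf d_js_i)$. It follows that $\delta$ is a nonzero polynomial.

\underline{Step 2.} We show that $\cR$ separates the points of
\[
Y=\{(z,\xi)\in\C^{2d}:\delta\,\xi_1\cdots\xi_d\ne0\}.
\]
For $\gamma\in(\C\setminus\{0\})^d$ and $x\in\C^d$, put
\[
\mathbf p(x,\gamma)=\big(\cos x,(\gamma_je^{\cos x_j})_j\big),\qquad f^\gamma(x)=f(\mathbf p(x,\gamma)).
\]
By \eqref{Gamma}, $(\nabla f\cdot\nabla g)^\gamma=\nabla f^\gamma\cdot\nabla g^\gamma$, with the bilinear dot product. Every point of $Y$ has the form $\mathbf p(x,\gamma)$.

Suppose that all elements of $\cR$ agree at two points $\mathbf p(\bar x,\gamma)$ and $\mathbf p(\bar x',\gamma')$ of $Y$. The maps $s^\gamma$ and $s^{\gamma'}$ are holomorphic charts near $\bar x$ and $\bar x'$. By \eqref{V}, the ring $\cR[1/\delta]$ is stable under each $\partial/\partial s_i$. Hence every $f\in\cR$ has the same Taylor series in the two charts. The map $\Psi=(s^{\gamma'})^{-1}\circ s^\gamma$ therefore satisfies
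\[
\Psi(\bar x)=\bar x',\qquad f^{\gamma'}\circ\Psi=f^\gamma\quad(f\in\cR).
\]
Taking $f=g_{ij}$ shows that the Jacobian matrix of $\Psi$ is orthogonal. Then $\partial_i\partial_j\Psi\cdot\partial_k\Psi$ is symmetric in $i,j$ and antisymmetric in $j,k$, so it vanishes. Thus $\Psi$ is affine. Taking $f=a$ gives, on all of $\C^d$,
\begin{equation}\label{ridge}
\varepsilon\sum_j\gamma_je^{\cos x_j}-\varepsilon\sum_l\gamma_l'e^{\cos\Psi_l(x)}=P(\cos\Psi(x))-P(\cos x).
\end{equation}

Fix $j$, and suppose that no $\Psi_l$ depends on $x_j$ alone. For each $l$ choose $v_l\in\C^d$ with $j$th entry $1$ and $\partial_{v_l}\Psi_l=0$. The right side of \eqref{ridge} is a finite combination of exponentials of linear functions. It is therefore annihilated by $\Pi(\partial_{x_j})$ for some nonzero polynomial $\Pi$. Applying $\partial_{x_j}\Pi(\partial_{x_j})\prod_l\partial_{v_l}$ to \eqref{ridge}, we find that $e^{\cos t}$ solves a nontrivial homogeneous linear equation with constant coefficients. This is impossible, because all its Fourier coefficients are positive.

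By orthogonality, it follows that $\Psi_{\pi(j)}(x)=\pm(x_j+c_j)$ for some permutation $\pi$ and some $c_j\in\C$. Freezing the other variables in \eqref{ridge} shows that $\gamma_je^{\cos t}-\gamma'_{\pi(j)}e^{\cos(t+c_j)}$ is a trigonometric polynomial. Hence $\gamma_j=\gamma'_{\pi(j)}e^{ikc_j}$ for all large $k$. This forces $e^{ic_j}=1$ and $\gamma_j=\gamma'_{\pi(j)}$. The left side of \eqref{ridge} now vanishes, so $P$ is invariant under $\pi$. Thus $\pi$ is the identity, and the two points coincide.

\underline{Step 3.} By Hilbert's basis theorem, finitely many $f_1,\dots,f_r\in\cR$ already separate the points of $Y$. In characteristic zero, an injective morphism from an irreducible variety is birational onto the closure of its image \cite[Proposition 7.16]{Harris}. Hence $\C(f_1,\dots,f_r)=\C(z,\xi)$. Clearing denominators and taking real or imaginary parts, we write each $z_j$ and $\xi_j$ as a quotient of two elements of $\cR$. Let $\zeta$ be the product of the squares of the denominators.
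\end{proof}

The gain from $m$ to $m^2$ comes from Hermite's classical integral for exponential polynomials. Related estimates of order $e^{Cm^2\log m}$ appear in \cite{CP}.

\begin{lemma}\label{lem:hermite}
For large $m$ and integers $0\le\nu\le m^2/2$, there is a real polynomial $h_\nu$ of degree less than $m$ in each of two variables, with coefficients bounded by $e^{Cm^2\log m}$, such that
\[
|t^\nu-h_\nu(t,e^t)|\le m^{-m^2/4}\qquad(|t|\le1).
\]
\end{lemma}

\begin{proof}
Write $\Pi(\lambda):=\prod_{k=0}^{m-1}(\lambda-k)^m=\lambda^{\nu+1}\Pi_1(\lambda)+\Pi_0(\lambda)$ with $\deg\Pi_0\le\nu$. The coefficient of $\lambda^n$ in $\Pi$ has modulus at most $\binom{m^2}nm^{m^2-n}$. By Cauchy's formula,
\[
t^\nu=\frac{\nu!}{2\pi i}\oint_{|\lambda|=m^2}e^{\lambda t}\frac{\Pi_1}{\Pi}\,d\lambda+\frac{\nu!}{2\pi i}\oint_{|\lambda|=m^2}e^{\lambda t}\frac{\Pi_0}{\lambda^{\nu+1}\Pi}\,d\lambda .
\]
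By the residue theorem, the first term is a real combination of the functions $t^le^{kt}$ with $0\le k,l<m$. It defines $h_\nu$. On the circles $|\lambda-k|=1/2$ we have $|\Pi_1|\le(2m)^{m^2}$ and $|\Pi|\ge2^{-m^2}$. So the coefficients are bounded by $\nu!\,(4m)^{m^2}$.

On $|\lambda|=m^2$ we have $|\Pi_0|\le2^{m^2}m^{m^2+\nu}$, $|\Pi|\ge(m^2/2)^{m^2}$ and $\nu!\le|\lambda|^\nu$. The second term is therefore bounded by $(4e)^{m^2}m^{\nu-m^2}$, which is at most $m^{-m^2/4}$ for large $m$.
\end{proof}

\begin{proof}[Proof of \textup{(L)} in case \textup{(A)}]
We may assume that $b\ge0$ on the ball $B$ given in (A). Choose $x_0\in B\cap\operatorname{supp}b$, and put
\[
\Xi=1-\frac{|z-\cos x_0|^2}{4d}.
\]
On $\overline D$ we have $0\le\Xi\le1$, and $\Xi=1$ only at $x_0$. Choose $\gamma\in(0,1)$ such that $\gamma^2\ge e^{-\rho}$ and $\Xi\le\gamma^2$ on $D\setminus B$. The function $\zeta$ of Lemma \ref{lem:field} is analytic, so it is positive a.e. Hence there is a set $E\subset B$ of positive measure on which $\Xi\ge\gamma$, $b\ge c$ and $\zeta\ge c$.

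Let $\|\phi\|_\rho=1$ and $n=\lfloor m^2/8\rfloor$. Put $\tilde\phi=\phi/\prod_j\sin x_j$. The quotient $\sin(kt)/\sin t$ is bounded by $k$. It is a polynomial of degree $k-1$ in $\cos t$, whose coefficients have absolute sum at most $3^k$. So $|\tilde\phi|\le C$, and keeping the modes with all $k_j\le2n$ gives a polynomial $\tilde\phi_n(z)$ with $|\tilde\phi-\tilde\phi_n|\le Ce^{-\rho n}$.

The polynomial $\Xi^n\tilde\phi_n$ has degree at most $m^2/2$ in each variable. Its coefficients have absolute sum at most $C^{m^2}$. Replace each power $z_j^\nu$ in it by $h_\nu(z_j,\xi_j)$, multiply by $\zeta^{2dm}$, and call the result $F$. Then $F$ is a combination of products of $2dm$ factors chosen among $\zeta$, $\zeta z_j$ and $\zeta\xi_j$. Lemmas \ref{lem:field} and \ref{lem:hermite} give
\[
F\in\cA(Cm,e^{Cm^2\log m}),\qquad F=\zeta^{2dm}\big(\Xi^n\tilde\phi+O(e^{-\rho n})\big)\ \text{ on }D .
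\]
Since $\tilde\phi\phi\ge\phi^2$ on $D$ and $b\ge0$ on $B$,
\[
\langle Fb,\phi\rangle\ge C^{-m}\gamma^n\|\phi\|_{L^2(E)}^2-C^m\gamma^{2n}.
\]
Multiplying $F$ by $C^m\gamma^{-n}$ proves (L).
\end{proof}

\subsection{The local inequality in case (B)}

Since $\delta$ is analytic and not identically zero, there is $x_0\in G$ with $\delta(x_0)>0$. Subtract constants from the $s_i$ so that $s(x_0)=0$. Choose $r_0\in(0,1]$ with two properties. First, $s$ maps a neighborhood of $x_0$ in $G$ diffeomorphically onto $\{|s|<r_0\}$. Second, every $\phi$ with $\|\phi\|_\rho=1$ has an expansion there of the form
\begin{equation}\label{taylor}
\phi=\sum_\nu\phi^{(\nu)}s^\nu,\qquad|\phi^{(\nu)}|\le Cr_0^{-|\nu|}.
\end{equation}
The second property follows from Cauchy's estimates, since these functions are uniformly bounded on a complex strip.

Put $r=r_0/16$ and $q=r^2-|s|^2\in\cR$. Let $U$ be the part of this neighborhood where $q>0$. Define
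\begin{equation}\label{profile}
b=\psi\prod_{i=1}^d\vartheta(s_i)\ \text{ on }U,\qquad\psi=\delta^{-1/4}e^{-1/q},\qquad\vartheta(t)=\sum_{l\ge0}t^{l^2},
\end{equation}
and set $b=0$ outside $U$. Then $b\in C_c^\infty(G)$ and $b\ge0$. The idea is to isolate one term of $\vartheta$ by a differential operator, and then to fill the gap to the next square by multiplication.

\begin{proof}[Proof of \textup{(L)} in case \textup{(B)}]
\underline{Step 1.} The operators $X_j=\frac12[\Delta,s_j]=\nabla s_j\cdot\nabla+\frac12\Delta s_j$ belong to $\cA$. So do
\[
L_i=\frac12\sum_j(g_{ij}^*X_j+X_jg_{ij}^*)=V_i+\frac12\operatorname{div}V_i .
\]
Write $\partial_i=\partial/\partial s_i$ on $U$. Since $dx=\delta^{-1/2}ds$ and $V_i=\delta\partial_i$, we have $\operatorname{div}V_i=\frac12\partial_i\delta$. Hence $L_if=\delta^{-1/4}V_i(\delta^{1/4}f)$ on $U$. Put $\zeta=(\delta q)^2$ and
\[
Y_{i,k}=\delta q^2L_i-\delta\,(V_iq)-2k\big(q^2(V_i\delta)+\delta q\,(V_iq)\big)\in\cA\big(C,C(1+k)\big).
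\]
For $f$ smooth near $\overline U$, the product rule gives $Y_{i,k}(\psi\zeta^kf)=\psi\zeta^{k+1}\partial_if$. Therefore
\begin{equation}\label{euler}
(s_iY_{i,k}-\lambda\zeta)(\psi\zeta^kf)=\psi\zeta^{k+1}(s_i\partial_i-\lambda)f,\qquad\lambda\in\R .
\end{equation}
All functions with the factor $\psi$ are extended smoothly by zero.

\underline{Step 2.} For $0\le l\le m$, let
\[
\ell_l(\lambda)=\prod_{0\le n\le m,\ n\ne l}\frac{\lambda-n^2}{l^2-n^2}.
\]
For $n>m$ we have $|\ell_l(n^2)|\le n^{2m}\le4^{n^2}$. Thus, for $|t|\le r$,
\[
\big|\ell_l(t\partial_t)\vartheta(t)-t^{l^2}\big|\le\sum_{n>m}(4r)^{n^2}\le(4r)^{m^2}.
\]
Let $\nu$ be a multi-index with $|\nu|\le m^2$. Write $\nu_i=l_i^2+e_i$ with $0\le l_i\le m$ and $0\le e_i\le2m$. Use \eqref{euler} $dm$ times to apply $\prod_i\ell_{l_i}(s_i\partial_i)$, and then multiply by $\prod_is_i^{e_i}$. This yields $F_\nu\in\cA(Cm,(Cm)^{Cm})$ with
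\[
F_\nu b=\psi\zeta^{dm}\big(s^\nu+O((4r)^{m^2})\big).
\]

\underline{Step 3.} Let $\|\phi\|_\rho=1$, and put $F=\sum_{|\nu|\le m^2}\phi^{(\nu)}F_\nu$. By \eqref{taylor},
\[
\sum_{|\nu|\le m^2}|\phi^{(\nu)}|\le C(2/r_0)^{m^2},\qquad\sum_{|\nu|>m^2}|\phi^{(\nu)}|r^{|\nu|}\le C2^{-m^2}.
\]
Since $8r/r_0=1/2$, we get $F\in\cA(Cm,e^{Cm^2})$ and $Fb=\psi\zeta^{dm}(\phi+O(2^{-m^2}))$. With $E=U\cap\{|s|<r/2\}$, it follows that
\[
\langle Fb,\phi\rangle\ge C^{-m}\|\phi\|_{L^2(E)}^2-C^m2^{-m^2}.
\]
Multiplying $F$ by $C^m$ proves (L). The proof of Proposition \ref{prop:spec} is now complete.
\end{proof}

\section{Proof of main results}

We first combine Propositions \ref{prop:word} and \ref{prop:spec} into one step of rapid decay. Iterating this step proves Theorem \ref{th:norm}. Truncating the iteration, and restarting after each failure, proves Theorem \ref{th:time}. We assume (A) or (B) in the first two subsections.

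\subsection{The norm optimal control problem}

Put $\mathcal L(n)=n\log^\iota n$.

\begin{proposition}\label{prop:step}
Let $0<p<1$. There is $K_1\ge1$ such that, for all large real $n$ and all $y_0\in L^2(D)$, some control satisfies
\[
\E\|y(1/n;y_0,u)\|^p\le e^{-pn}\|y_0\|^p,\qquad\E\|u\|_{L^\infty(0,1/n)}^p\le e^{pK_1\mathcal L(n)}\|y_0\|^p .
\]
The control can be chosen to depend measurably on $y_0$.
\end{proposition}

\begin{proof}
Let $\|y_0\|=1$ and $m=\lceil\sqrt{(2+\rho^2)n}\,\rceil$. For every $\phi\in H_\rho$, the number $|\langle y_0,\phi\rangle|$ is bounded by the right side of \eqref{spec}. The Hahn--Banach theorem therefore gives
\[
y_0=\sum_{|w|\le Km}c_w\,wb+g,\qquad\sum_w|c_w|\le e^{Km^2\log^\iota m},\qquad\|g\|_{-\rho}\le e^{-m^2}.
\]
Let $M=\lceil K'm\log^{\iota/2}m\rceil$. Here the constant $K'\ge1$ is so large that $M\ge4Km$ and
\[
2^{Km+1}e^{pKm^2\log^\iota m}e^{-pM^2}\le e^{-pm^2}.
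\]
Let $u_w$ be the controls of Proposition \ref{prop:word}. Put $u=\sum_wc_wu_w$ on $(0,M^{-2})$ and $u=0$ afterwards. Since $M^2\le C\mathcal L(n)$, the control satisfies the required bound. Moreover,
\[
\E\|y(M^{-2};y_0,u)\|_{-\rho}^p\le Ce^{-pm^2}.
\]
The remaining time $1/n-M^{-2}$ is at least $1/(2n)$. Lemma \ref{lem:smooth} then gives $\E\|y(1/n;y_0,u)\|^p\le Ce^{-2pn}$.

To obtain a measurable choice, fix such controls $u_i$ for a dense sequence $(y_i)$ in the unit sphere. For $y_0\ne0$ use $\|y_0\|u_i$, where $i$ is the first index with $\|y_i-y_0/\|y_0\|\|\le e^{-2n}$. For $y_0=0$ use zero. The $p$th moment of the final state is at most $Ce^{-2pn}\|y_0\|^p$, which is enough for large $n$.
\end{proof}

By the strong Markov property of $W$, this step can be started at any finite stopping time from the current state. The two bounds then hold conditionally.

\begin{proof}[Proof of Theorem \ref{th:norm}]
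It suffices to take $T\le1$. Let $n_0=C'T^{-1}\log^\iota(e/T)$ with $C'$ large. Form a sequence $\nu_0,\nu_1,\dots$ by listing $n_0,2n_0,4n_0,\dots$ in order, with each value $n$ repeated $\lceil12K_1\log^\iota n\rceil$ times. Put
\[
t_i=\sum_{k<i}\nu_k^{-1},\qquad\Sigma_i=\sum_{k<i}\nu_k\ge in_0 .
\]
Then $t_\infty\le Cn_0^{-1}\log^\iota n_0\le T$ if $C'$ is large enough.

We have $\mathcal L(2n)\le3\mathcal L(n)$ for $n\ge4$. If $\nu_i>n_0$, it follows that $\Sigma_i\ge12K_1\mathcal L(\nu_i/2)\ge4K_1\mathcal L(\nu_i)$. Hence
\begin{equation}\label{sum}
\sum_{i\ge0}e^{pK_1\mathcal L(\nu_i)-p\Sigma_i}\le e^{pK_1\mathcal L(n_0)}\sum_{i\ge0}e^{-3p\Sigma_i/4}\le\exp\Big(\frac CT\log^{2\iota}\frac eT\Big).
\end{equation}
On $(t_i,t_{i+1})$ apply Proposition \ref{prop:step} with $n=\nu_i$ to the current state. Set $u=0$ after $t_\infty$. Then $\E\|y(t_i)\|^p\le e^{-p\Sigma_i}\|y_0\|^p$, and $\E\|u\|_{L^\infty(0,T)}^p$ is at most $\|y_0\|^p$ times the sum in \eqref{sum}.

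In particular $u$ has bounded paths, so $y$ is continuous at $t_\infty$. Since $y(t_i)\to0$ in probability, $y(t_\infty)=0$ almost surely. Therefore $y(T)=0$ almost surely.
\end{proof}

\subsection{The time optimal control problem and the bang-bang principle}

By scaling, we may take $N=1$. We call a control with values in $\{-1,1\}$ a \emph{relay control}.

\begin{lemma}\label{lem:attempt}
Let $0<T\le1$. There is a deterministic $t_\infty\le T$ such that, for each $y_0\ne0$, some relay control depending measurably on $y_0$ satisfies
\[
\bP\big(y(t_\infty;y_0,u)\ne0\big)\le\exp\Big(\frac CT\log^{2\iota}\frac eT\Big)\|y_0\|^{3/4}.
\]
\end{lemma}

\begin{proof}
Take $p=3/4$ and use the times $t_i$ of the preceding proof. At $t_i$, let $u_i$ be the control of Proposition \ref{prop:step} for the current state. Truncate $u_i$ to $[-1,1]$. Then replace it by the relay control of Lemma \ref{lem:relay}, with accuracy $\epsilon_i$ given by
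\[
\epsilon_i^p=2^{-i-1}e^{-p\Sigma_{i+1}}\|y_0\|^p .
\]
Let $\Omega_i\in\cF_{t_i}$ be the event that $\|u_k\|_{L^\infty(t_k,t_{k+1})}\le1$ for all $k<i$. Two solutions with the same initial state agree until their controls first differ on a set of times of positive measure. So on $\Omega_{i+1}$ the truncation has no effect. For $m_i=\E[\|y(t_i)\|^p\chi_{\Omega_i}]$ we obtain $m_{i+1}\le e^{-p\nu_i}m_i+\epsilon_i^p$, and hence
\[
m_i\le2e^{-p\Sigma_i}\|y_0\|^p .
\]
By Fatou's lemma, $y(t_\infty)=0$ a.s.\ on $\bigcap_i\Omega_i$. Markov's inequality gives $\bP(\Omega_i\setminus\Omega_{i+1})\le e^{pK_1\mathcal L(\nu_i)}m_i$. Now sum over $i$ and use \eqref{sum}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:time}]
\underline{Step 1.} We prove (a). Let $r_*\in(0,1)$ be small. Define $V(0)=0$ and $V(f)=\|f\|^{1/4}+r_*^{1/4}/4$ for $f\ne0$. We proceed in rounds until the state is zero. Let $f\ne0$ be the state at the start of a round and $f'$ the state at its end.

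If $\|f\|\le r_*$, use Lemma \ref{lem:attempt} with $T=1$. By \eqref{energy}, $\E V(f')^2\le C$. The Cauchy--Schwarz inequality gives
\[
\E V(f')\le C\,\bP(f'\ne0)^{1/2}\le Cr_*^{3/8}\le\tfrac12V(f),
\]
once $r_*$ is fixed small enough.

If $\|f\|>r_*$, use a relay approximation of the zero control for a time $T_0\ge1$. By Lemmas \ref{lem:smooth} and \ref{lem:relay}, we can fix $T_0$ and the accuracy so that $\E\|f'\|^{1/4}\le\|f\|^{1/4}/4$. Again $\E V(f')\le V(f)/2$.

Each round lasts at most $T_0$, and $V\ge r_*^{1/4}/4$ away from zero. Hence
\[
\bP(\tau(u)>kT_0)\le4r_*^{-1/4}2^{-k}V(y_0).
\]
This proves (a), and it gives $\E\tau(u)\le C\log(2+\|y_0\|)$.

\underline{Step 2.} We prove (b). Let $\|y_0\|=e^{-L}$ with $L$ large. First apply Lemma \ref{lem:attempt} with $T=C'L^{-1}\log^{2\iota}L$. If $C'$ is large, the probability of failure is at most $e^{-L/2}$. After a failure, continue as in Step 1. By \eqref{energy} and the Cauchy--Schwarz inequality, $\E\tau(u)\le T+Ce^{-L/4}$. This proves (b).

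\underline{Step 3.} We prove (c). Steps 1 and 2 provide relay controls, measurable in the initial state, with $\E\tau\le\Theta(\|y_0\|)$. Here $\Theta$ is a continuous function with $\Theta(0)=0$ and $\Theta(r)\le C\log(2+r)$.

Let $u$ be a control with $|u|\le1$ and $\E\tau<\infty$, where $\tau=\tau(u)$. Write $y=y(\cdot;y_0,u)$ and fix $R>0$. Follow a relay approximation of $u$ until $\tau\wedge R$, and then use the relay control just described. Let the error in Lemma \ref{lem:relay} tend to zero. We find that the infimum over relay controls is at most
\[
\E\tau+\E\,\Theta(\|y(\tau\wedge R)\|)\le\E\tau+C\,\E\big[\log(2+\|y(R)\|)\chi_{\{\tau>R\}}\big].
\]
By \eqref{energy}, there is $C'$ such that $e^{-C'R}\E(2+\|y(R)\|)\to0$ as $R\to\infty$. Since $\log x\le C'R+e^{-C'R}x$, the last expectation is at most $C'R\,\bP(\tau>R)+o(1)$. This tends to zero because $\E\tau<\infty$. Taking the infimum over $u$ proves (c).
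\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
(a) The Dirichlet eigenvalue $d+3$ has multiplicity $d\ge2$. So it has an eigenfunction $\phi$ orthogonal to $b$. For every control,
\[
d\big(e^{(d+3)t}\langle y,\phi\rangle\big)=e^{(d+3)t}\langle ay,\phi\rangle\,dW .
\]
If $\E\|u\|_{L^\infty(0,T)}<\infty$, then \eqref{energy} with $q=1$ shows that the stochastic integral is a martingale on $[0,T]$. Thus $\E\langle y(T),\phi\rangle=e^{-(d+3)T}\langle y_0,\phi\rangle\ne0$. If $a$ is constant, then $e^{(d+3)t}\langle y,\phi\rangle$ is a nonzero multiple of a stochastic exponential, and it never vanishes.

(b) Choose an open set $O\subset D$ at distance $\ell>0$ from $\operatorname{supp}b$, such that $\|y_0\|_{L^2(O)}>0$. Put $\varphi(x)=\operatorname{dist}(x,\operatorname{supp}b)$. Let $|u|\le N$ and $v=y(\cdot;0,u)$. For $\lambda>0$, It\^o's formula gives
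\[
\frac d{dt}\E\|e^{\lambda\varphi}v\|^2\le(2\lambda^2+C)\,\E\|e^{\lambda\varphi}v\|^2+N^2\|b\|^2 .
\]
With $T\le1$ and $\lambda=\ell/(2T)$, we get $\E\|v(T)\|_{L^2(O)}^2\le CN^2e^{-\ell^2/(2T)}$. Also $S(T)y_0\to y_0$ in probability as $T\to0$. Hence, for small $T$ and $N=e^{\ell^2/(8T)}$,
\begin{equation}\label{half}
\bP\big(y(T;y_0,u)=0\big)\le\tfrac12\qquad\text{whenever }|u|\le N .
\end{equation}
Apply \eqref{half} to a control that is switched off at $\tau(u)$. This gives $\E\tau(u)\ge T/2=\ell^2/(16\log N)$. Next apply \eqref{half} to the truncation of a null control at level $N$. This gives $\bP(\|u\|_{L^\infty(0,T)}>N)\ge1/2$, and so $N_p(T,y_0)\ge2^{-1/p}e^{\ell^2/(8T)}$.
\end{proof}

\end{document}
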